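# Subanalytic Cohypomonotone Generalized Equations: Semiregularity Survives Set-Valued Perturbations Exactly up to Corank One

Claude

*Autonomous unpublished manuscript*

**Abstract:** The sum $F+G$ is known to be semiregular when $F$ is metrically regular and $G$ is Lipschitz-like with a small modulus. We determine how much regularity this conclusion needs when $F:\mathbb R^n\rightrightarrows\mathbb R^n$ has a subanalytic graph and is locally maximal monotone or, more generally, cohypomonotone. It holds for all such closed-graph perturbations $G$ if and only if $F$ is semiregular and each limiting tangent space of its graph contains at most one horizontal line. Metric regularity allows none. For monotone variational inequalities over polyhedra, the criterion says that the linearized problem has only the trivial solution at zero and that all its solution sets have dimension at most one. Sufficiency follows from a theorem on parametrized compositions in Hilbert spaces, in which metric regularity of the cohypomonotone component is replaced by semiregularity and a condition on chords of its graph. The solution is computed by a forward–backward iteration of finite length. An example in $\mathbb R^4$ shows that the criterion fails without subanalyticity.

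**Key words:** generalized equation, semiregularity, Lipschitz-like perturbation, composite set-valued mapping, monotone operator, corank

**Mathematics Subject Classification:** 49J53, 47H05, 47J22, 90C33

## 1 Introduction

Consider a generalized equation
$$z\in F(x)+G(x),$$
where $F$ is the model and the set-valued mapping $G$ describes an error or an uncertain term. A basic stability requirement is *semiregularity*: for $z$ near its reference value there is a solution whose distance from the reference solution is at most proportional to the change in $z$.

The standard hypothesis for this is metric regularity of $F$, which goes back to the Lyusternik–Graves theorem (see [5]). Sums with a Lipschitz-like mapping $G$ were treated by Durea and Strugariu [7] and by Ngai, Tron and Théra [13]. Compositions were treated by Durea, Huynh, Nguyen and Strugariu [6]. Cibulka, Fabian and Kruger [2] showed that $F+G$ is semiregular if $F$ is metrically regular and the product of the two moduli is less than one. Tron and Han [19] extended this to compositions $T(T_1(x),T_2(x,p))$, and named iterative methods for such equations as a further aim. Directional variants for single-valued perturbations appear in [8].

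In [2, 19] the conclusion concerns one point, whereas the hypothesis is regularity around all nearby points. It is therefore natural to ask which mappings $F$ remain semiregular under *every* small Lipschitz-like perturbation. We call them *stably semiregular*.

For continuous single-valued perturbations in finite dimensions, topological arguments can replace metric regularity; a recent statement is Roubal's theorem for mappings with acyclic inverse fibres [16, Theorem 4.1]. These arguments do not apply when $G$ has nonconvex values. Indeed, a continuous set-valued self-mapping of a disc may have no fixed point (Strother [18]), while on a dendrite it always has one (Plunkett [15]; see also Schirmer [17]). For nonconvex values the usual substitute is a contraction argument, as in Nadler's theorem [11], and this asks for regularity in every direction.

The main goal of this article is to answer the question for maximally cohypomonotone mappings [3, 14] with subanalytic graph in $\mathbb R^n$. Local maximal cohypomonotonicity holds for all maximal monotone and all strongly regular mappings. For this class we prove (Theorem 4.5):

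> $F$ is stably semiregular if and only if it is semiregular and has corank at most one.

The corank is computed from the limiting tangent spaces of Gfrerer and Outrata [10]. In this class metric regularity means corank zero. So regularity may be lost in one direction, but not in two.

The degenerate direction may vary with the point and with the scale, so there is in general no fixed splitting that reduces the problem to a scalar equation. Instead we show that the forward–backward iteration cannot turn back along a degenerate direction, which bounds the length of its trajectory. This part works for compositions in Hilbert spaces (Theorem 3.3). Subanalyticity is used only to prevent the degenerate direction from rotating across scales. It cannot be omitted, as we show using Nash's corrugations [12] (Theorem 4.6).

Section 2 collects definitions. Section 3 proves the composition theorem. Section 4 contains the characterization, the counterexample and the application to variational inequalities.

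## 2 Preliminaries

Throughout, $X$ is a real Hilbert space, $F:X\rightrightarrows X$, and $\bar q=(\bar x,\bar y)\in\operatorname{gph}F$. Balls $B(x,r)$ are closed and $t_+=\max\{t,0\}$. A set-valued mapping is *$\ell$-Lipschitz* if it is so in the Hausdorff metric. For Minty's theorem, Browder's fixed point theorem and firmly nonexpansive mappings we refer to [1].

**Definition 2.1.** The mapping $F$ is *semiregular* at $\bar q$ if, for some $c>0$,
$$d(\bar x,F^{-1}(y))\le c\|y-\bar y\|\quad\text{for all }y\text{ near }\bar y .$$
A mapping $G$ is *Lipschitz-like* around $(\bar x,\bar w)\in\operatorname{gph}G$ with modulus $\ell$ if $d(w,G(x'))\le\ell\|x-x'\|$ whenever $x,x'$ are near $\bar x$ and $w\in G(x)$ is near $\bar w$.

**Definition 2.2.** The mapping $F$ is *stably semiregular* at $\bar q$ if there is $\ell>0$ with the following property: $F+G$ is semiregular at $(\bar x,\bar y+\bar w)$ for every closed-graph $G:X\rightrightarrows X$ that is Lipschitz-like around $(\bar x,\bar w)\in\operatorname{gph}G$ with modulus $\ell$.

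One may always intersect $\operatorname{gph}G$ with a small closed neighborhood of $(\bar x,\bar w)$. Hence this property depends only on $\operatorname{gph}F$ near $\bar q$. It is also unchanged when one adds to $F$ a function with value and strict derivative zero at $\bar x$, since such a function can be absorbed in $G$.

**Definition 2.3.** The mapping $F$ is *maximally cohypomonotone* around $\bar q$ with modulus $\sigma\ge0$ if there are a maximal monotone $M:X\rightrightarrows X$ and a closed neighborhood $W$ of $\bar q$ such that
$$y\in F(x)\iff y\in M(x+\sigma y)\qquad\text{for }(x,y)\in W.$$

The case $\sigma=0$ covers maximal monotone mappings. Strongly regular mappings are covered as well: extend the Lipschitz localization $s$ of $F^{-1}$ to $X$ by Kirszbraun's theorem, and take $M^{-1}=s+\sigma I$ with $\sigma$ the Lipschitz constant.

The set $\Gamma:=\operatorname{gph}F\cap W$ is closed, and
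$$\langle x'-x,y'-y\rangle\ge-\sigma\|y'-y\|^2\qquad\text{for }(x,y),(x',y')\in\Gamma. \tag{2.1}$$
Let $\tau>\sigma$. By Minty's theorem applied to $(\tau-\sigma)M$,
$$\text{each } z \text{ near }\bar x+\tau\bar y\text{ equals }x+\tau y\text{ for exactly one }(x,y)\in\Gamma. \tag{2.2}$$

The next elementary lemma rewrites semiregularity in the form we need.

**Lemma 2.4.** *Let $F$ be maximally cohypomonotone around $\bar q$. Then $F$ is semiregular at $\bar q$ if and only if, for some $\kappa>0$,*
$$\|x-\bar x\|\le\kappa\|y-\bar y\|\qquad\text{for all }(x,y)\in\operatorname{gph}F\text{ near }\bar q. \tag{2.3}$$

*Proof.* Let $\bar q=0$. The shear $(x,y)\mapsto(x+\sigma y,y)$ preserves both properties, so we may take $F=M$.

Suppose that $M$ is semiregular with a constant smaller than $\kappa$. Let $y\in M(x)$ with $y$ small and $x\ne0$. For small $t>0$ there is $x'\in M^{-1}(y+tx/\|x\|)$ with $\|x'\|\le\kappa(\|y\|+t)$. Monotonicity gives $\langle x'-x,x\rangle\ge0$, so $\|x\|\le\|x'\|$. Letting $t\to0$ yields (2.3).

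Conversely, assume (2.3) and put $J=(I+M)^{-1}$. Since $\|Jz\|^2+\|z-Jz\|^2\le\|z\|^2$, we have $\|Jz\|\le\theta\|z\|$ for small $z$, where $\theta=\kappa/\sqrt{1+\kappa^2}<1$. For small $y$, the nonexpansive map $x\mapsto J(x+y)$ sends $B(0,\theta\|y\|/(1-\theta))$ into itself. By Browder's theorem it has a fixed point $x$, and then $y\in M(x)$. $\square$

**Definition 2.5.** Let $X=\mathbb R^n$. Following [10], let $\mathcal SF(\bar q)$ be the set of all limits of tangent cones to $\operatorname{gph}F$ at points $q_k\to\bar q$ where these cones are $n$-dimensional subspaces. The *corank* of $F$ at $\bar q$ is
$$\operatorname{cor}F(\bar q):=\max_{L\in\mathcal SF(\bar q)}\dim\{u:(u,0)\in L\}.$$

For a smooth function this is the dimension of the kernel of the Jacobian. For locally maximal monotone mappings, corank zero is equivalent to metric regularity and to strong regularity [10, Section 7]. The shear transfers this equivalence to Definition 2.3.

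The following condition does not involve derivatives.

**Definition 2.6.** Let $\Gamma\subset X\times X$ and $\kappa>0$. A *$\kappa$-flat chord* of $\Gamma$ at $(x,y)\in\Gamma$ is a vector $x'-x$ such that
$$(x',y')\in\Gamma\quad\text{and}\quad\|x'-x\|>\kappa\|y'-y\|.$$
Two such chords $v,v'$ at the same point are *linked* if, for every $\rho$ between $\|v\|$ and $\|v'\|$, there is a $\kappa$-flat chord at that point with length in $[\rho,5\rho]$.

The mapping $F$ is *thin* around $\bar q$ with modulus $\kappa$ if, for some neighborhood $W$ of $\bar q$, all linked $\kappa$-flat chords $v,v'$ of $\operatorname{gph}F\cap W$ satisfy
$$|\langle v,v'\rangle|\ge\tfrac35\|v\|\,\|v'\|.$$

Thinness persists when $\kappa$ is increased or $W$ is shrunk. A strongly regular mapping is thin, since locally it has no $\kappa$-flat chords for large $\kappa$. We write $\theta_0=\arccos\frac35$ and note that $\theta_0<\pi/3$.

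## 3 Semiregularity of Composite Set-Valued Mappings without Metric Regularity

We say that $F$ satisfies $(\mathrm H_\kappa)$ at $\bar q$ if it is maximally cohypomonotone with modulus $\sigma\le\kappa$, satisfies (2.3), and is thin with modulus $\kappa$. Fix a closed neighborhood $W$ on which all three conditions hold, and put $\Gamma=\operatorname{gph}F\cap W$ and $\tau=100\kappa$.

We study the following iteration, started at $(x_0,w_0)$:
$$d_k:=x_{k+1}-x_k,\qquad y_{k+1}:=w_k-d_k/\tau,\qquad (x_{k+1},y_{k+1})\in\Gamma, \tag{3.1}$$
$$\|w_{k+1}-w_k\|\le\|d_k\|/(4\tau). \tag{3.2}$$
Step (3.1) is a resolvent step, and it determines $x_{k+1}$ by (2.2). In (3.2) the point $w_{k+1}$ is arbitrary. Put $L(i,j)=\sum_{k=i}^{j-1}\|d_k\|$.

The key estimate says that the trajectory is not much longer than its chords.

**Lemma 3.1.** *Assume $(\mathrm H_\kappa)$, and let $x_0,\dots,x_N$ and $w_0,\dots,w_{N-1}$ satisfy (3.1) and (3.2). Then*
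$$L(i,j)\le2\|x_j-x_i\|+\tfrac15\|d_{i-1}\|\qquad(1\le i\le j\le N). \tag{3.3}$$

*Proof.* Replacing $F$ by $\tau F$, we may assume that $\tau=1$ and $\kappa=1/100$. For $1\le i<m\le N$,
$$y_m-y_i=(w_{m-1}-w_{i-1})-d_{m-1}+d_{i-1},\qquad\text{so}\qquad\|y_m-y_i\|\le\tfrac54L(i-1,m). \tag{3.4}$$
In particular, $d_k+(y_{k+1}-y_k)=d_{k-1}+(w_k-w_{k-1})$ for $1\le k<N$. By (2.1), the left side has norm at least $\|d_k\|$. Hence
$$\|d_k\|\le\tfrac54\|d_{k-1}\|. \tag{3.5}$$

We prove (3.3) by induction on $j-i$, the case $j=i$ being trivial. Let $j>i$, and put
$$r=\|d_i\|,\qquad D_m=x_m-x_{i+1}\quad(i\le m\le j).$$
Thus $D_i=-d_i$, $D_{i+1}=0$ and $x_j-x_i=d_i+D_j$. The induction hypothesis for the pairs $(i+1,m)$ gives
$$L(i,m)\le2\|D_m\|+\tfrac65r\qquad(i<m\le j). \tag{3.6}$$

• *Case 1: $r\le\|d_{i-1}\|/16$.* Then (3.6) gives $L(i,j)\le2\|x_j-x_i\|+\frac{16}5r$, which implies (3.3).

• *Case 2: $\|D_j\|\le r/5$.* Then $L(i,j)\le\frac85r\le2\|x_j-x_i\|$.

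• *Case 3: $r>\|d_{i-1}\|/16$ and $\|D_j\|>r/5$.* Let $I$ be the set of indices $m\in[i,j]$ with $\|D_m\|>r/5$. It contains $i$ and $j$, but not $i+1$.

*The vectors $D_m$, $m\in I$, are flat chords at $(x_{i+1},y_{i+1})$.* Indeed, (3.4) gives $\|y_i-y_{i+1}\|\le\frac54\cdot17r<100r$. For the other indices, (3.4) and (3.6) give
$$\|y_m-y_{i+1}\|<10\|D_m\|\qquad(m\in I,\ m>i). \tag{3.7}$$

*These chords are pairwise linked.* Let $r/5<\rho\le\max_m\|D_m\|$. If $\rho\le r$, then $\|D_i\|\in[\rho,5\rho]$. If $\rho>r$, take the first $m$ with $\|D_m\|\ge\rho$. Then $m\ge i+2$ and $\|d_{m-2}\|<2\rho$. By (3.5), $\|D_m\|<\rho+\frac52\rho<5\rho$.

By thinness, the angle between any two of these chords is at most $\theta_0$ or at least $\pi-\theta_0$.

*We claim that $\langle D_m,d_i\rangle\ge0$ for all $m\in I$ with $m>i$.* Otherwise take the first $m$ for which this fails, and put $u=D_m/\|D_m\|$. Then $m\ge i+2$ and $\langle u,d_i\rangle\le-\frac35r$. By (2.1) and (3.7),
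$$\langle u,y_m-y_{i+1}\rangle>-\|D_m\|.$$
On the other hand, (3.4), (3.6) and the identity $d_{m-1}=D_m-D_{m-1}$ give
$$\begin{aligned}\langle u,y_m-y_{i+1}\rangle&\le\tfrac14L(i,m-1)-\|D_m\|+\langle u,D_{m-1}\rangle-\tfrac35r\\&\le\tfrac12\|D_{m-1}\|-\|D_m\|+\langle u,D_{m-1}\rangle-\tfrac3{10}r.\end{aligned}$$
Consequently,
$$\tfrac3{10}r<\tfrac12\|D_{m-1}\|+\langle u,D_{m-1}\rangle. \tag{3.8}$$
This is impossible if $\|D_{m-1}\|\le r/5$, so $m-1\in I$. By the minimality of $m$, the vector $D_{m-1}$ is within angle $\theta_0$ of $d_i$, while $D_m$ is within angle $\theta_0$ of $-d_i$. The angle between $D_{m-1}$ and $D_m$ is thus at least $\pi-2\theta_0>\theta_0$, and hence at least $\pi-\theta_0$. Then $\langle u,D_{m-1}\rangle\le-\frac35\|D_{m-1}\|$, which again contradicts (3.8). The claim follows.

In particular, $\langle D_j,d_i\rangle\ge\frac35r\|D_j\|$. Therefore $\|x_j-x_i\|\ge\|D_j\|+\frac35r$, and (3.6) gives (3.3). $\square$

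**Proposition 3.2.** *Assume $(\mathrm H_\kappa)$. There is $\delta>0$ such that the following holds whenever*
$$s:=\|x_0-\bar x\|+\tau\|w_0-\bar y\|<\delta .$$
*For all choices in (3.2), each step (3.1) can be performed, and $L(0,N)\le2s$ at every stage $N$. The sequence $(x_k,w_k)$ converges in norm to a point of $\operatorname{gph}F$.*

*Proof.* Take $\bar q=0$, $\tau=1$ and $\kappa=1/100$. The first step exists by (2.2). Suppose that $x_1,\dots,x_N$ have been constructed.

From (2.3) and $y_1=x_0+w_0-x_1$ we get $\|x_1\|\le s/99$, and so $\|d_0\|\le100s/99$. Also
$$\|x_N\|\le\tfrac1{100}\|y_N\|\le\tfrac1{100}\big(s+L(0,N)\big).$$
Lemma 3.1 now yields
$$L(0,N)\le\tfrac65\|d_0\|+2\|x_1\|+2\|x_N\|\le\tfrac{122}{99}s+\tfrac1{50}\big(s+L(0,N)\big).$$
Thus $L(0,N)\le2s$, and $\|x_N+w_N\|\le s+\frac54L(0,N)\le4s$. For small $\delta$, (2.2) provides the next step.

The sequences $(x_k)$ and $(w_k)$ have finite length, and $y_{k+1}-w_k\to0$. Since $\Gamma$ is closed, the limit of $(x_k,w_k)$ lies in $\Gamma$. $\square$

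We now turn to the composite equation of [19],
$$z\in H(x,p):=T(T_1(x),T_2(x,p)).$$
Its solutions, together with their intermediate points, form the set
$$\mathbb S(z,p)=\{(x,y_1,y_2):\ y_1\in T_1(x),\ y_2\in T_2(x,p),\ z\in T(y_1,y_2)\}.$$
Products carry the sum metric.

**Theorem 3.3.** *Let $Y_2$ be a complete metric space, $Z$ a metric space and $P$ a topological space. Let $T_1:X\rightrightarrows X$, $T_2:X\times P\rightrightarrows Y_2$ and $T:X\times Y_2\rightrightarrows Z$, where $T$ and all $T_2(\cdot,p)$ have closed graphs. Let $(\bar x,\bar y_1,\bar y_2)\in\mathbb S(\bar z,\bar p)$. Suppose that, for positive constants $\kappa,l,\lambda,\gamma$ and all variables near their reference values,*

(i) *$T_1$ satisfies $(\mathrm H_\kappa)$ at $(\bar x,\bar y_1)$;*

(ii) *$d(y_2,T_2(x',p))\le l\|x-x'\|$ whenever $y_2\in T_2(x,p)$;*

(iii) *$d\big(y_1,T(\cdot,y_2)^{-1}(z)\big)\le\lambda\,d(z,T(y_1,y_2))$;*

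(iv) *$d(z,T(y_1,y_2'))\le\gamma\,d(y_2,y_2')$ whenever $z\in T(y_1,y_2)$;*

(v) *$400\,\kappa\lambda\gamma l<1$.*

*Then there are $c,\delta>0$ such that*
$$d\big((\bar x,\bar y_1,\bar y_2),\mathbb S(z,p)\big)\le c\,\Delta,\qquad\Delta:=d(z,\bar z)+d(\bar y_2,T_2(\bar x,p)),$$
*whenever $p$ is near $\bar p$ and $\Delta<\delta$. In particular, $H(\cdot,\bar p)$ is semiregular at $(\bar x,\bar z)$.*

*Proof.* If $\Delta=0$, the reference triple belongs to $\mathbb S(z,p)$. Let $\Delta>0$, and fix $\theta>1$ with $400\kappa\lambda\gamma l\theta^2\le1$.

Put $x_0=\bar x$, and choose $v_0\in T_2(\bar x,p)$ with $d(v_0,\bar y_2)\le2\Delta$. By (iv), $d(z,T(\bar y_1,v_0))\le(1+2\gamma)\Delta$. By (iii), there is $w_0$ with
$$z\in T(w_0,v_0),\qquad\|w_0-\bar y_1\|\le2\lambda(1+2\gamma)\Delta.$$

Suppose that $v_k\in T_2(x_k,p)$ and $z\in T(w_k,v_k)$. Compute $x_{k+1}$ from (3.1) with $F=T_1$. If $d_k=0$, keep $v_k$ and $w_k$. Otherwise, use (ii) to choose
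$$v_{k+1}\in T_2(x_{k+1},p),\qquad d(v_{k+1},v_k)\le\theta l\|d_k\|.$$
By (iv), $d(z,T(w_k,v_{k+1}))\le\theta\gamma l\|d_k\|$. By (iii), there is $w_{k+1}$ with
$$z\in T(w_{k+1},v_{k+1}),\qquad\|w_{k+1}-w_k\|\le\theta^2\lambda\gamma l\|d_k\|\le\|d_k\|/(4\tau).$$

Thus (3.2) holds. By Proposition 3.2, at every stage the lengths of the three sequences are bounded by a fixed multiple of $\Delta$. For small $\delta$, all points therefore stay where (ii)–(iv) apply, and the construction continues indefinitely. The triples $(x_k,w_k,v_k)$ converge. Their limit belongs to $\mathbb S(z,p)$ by Proposition 3.2 and the closedness of the graphs. $\square$

Taking $T(y_1,y_2)=\{y_1+y_2\}$ gives the result for sums.

**Corollary 3.4.** *If $F$ satisfies $(\mathrm H_\kappa)$ at $\bar q$, then $F$ is stably semiregular at $\bar q$. Any $\ell<1/(400\kappa)$ is admissible in Definition 2.2.*

**Remark 3.5.** Let $F$ be maximal monotone, and suppose that for some $\mu>0$ and $e\in X$,
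$$\langle x'-x,y'-y\rangle\ge\mu\,d(x'-x,\mathbb Re)^2\quad\text{on }\operatorname{gph}F.$$
Every $(5/\mu)$-flat chord then makes an angle at most $\arcsin(1/\sqrt5)=\theta_0/2$ with the line $\mathbb Re$. Hence $F$ is thin, and it is stably semiregular wherever it is semiregular.

By Poincaré's inequality, this applies in $H^1(\Omega)$, for a bounded connected Lipschitz domain $\Omega$, to the sum of the Neumann operator $-\Delta$ and any maximal monotone mapping. Semicoercive obstacle problems are of this form.

## 4 Characterization of Stable Semiregularity

### 4.1 Two degenerate directions destroy stability

We say that $F$ *has flat triangles* at $\bar q$ if there are $c>0$ and points $(a_k^i,b_k^i)\in\operatorname{gph}F$, $i=0,1,2$, tending to $\bar q$ as $k\to\infty$, such that:

- the triangle $\Delta_k=\operatorname{co}\{a_k^0,a_k^1,a_k^2\}$ has diameter $r_k>0$ and contains a two-dimensional disc of radius $cr_k$;
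- $\max_i\|b_k^i-b_k^0\|/r_k\to0$.

We need a Lipschitz version of the classical fixed-point-free mapping of the disc (cf. [18]). Arcs are allowed to be points or whole circles.

**Lemma 4.1.** *Let $\Sigma\subset X$ be a circle with center $o$ and radius $\rho$, and let $v_0\in\Sigma$. There is a $6$-Lipschitz mapping $\Phi:X\rightrightarrows\Sigma$, whose values are closed arcs, such that $d(x,\Phi(x))\ge\rho/4$ for all $x$, and $\Phi(x)=\{v_0\}$ when $\|x-o\|\ge3\rho$.*

*Proof.* Take $o=0$ and $\rho=1$. Let $\Pi$ be the orthogonal projection onto the plane of $\Sigma$, and define
$$\Phi(x)=\begin{cases}\{v\in\Sigma:\ \angle(v,\Pi x)\ge\frac\pi2(1-2d(x,\Sigma))_+\}&\text{if }\|x\|<2,\\[2pt]\{v\in\Sigma:\ \angle(v,v_0)\le\pi(3-\|x\|)_+\}&\text{if }\|x\|>\frac32.\end{cases}$$
The first line is read as $\Sigma$ when $d(x,\Sigma)\ge\frac12$. Both formulas give $\Sigma$ on the overlap.

Where $d(x,\Sigma)\le\frac12$ we have $\|\Pi x\|\ge\frac12$, so the direction of $\Pi x$ varies at rate at most $2$. The angular bounds vary at rate at most $\pi$. Hence $\Phi$ is locally, and therefore globally, $6$-Lipschitz.

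If $d(x,\Sigma)<\frac14$, then every $v\in\Phi(x)$ satisfies $\|v-x\|\ge\|v-\Pi x\|\ge\sin\frac\pi4$. Otherwise $d(x,\Phi(x))\ge d(x,\Sigma)\ge\frac14$. $\square$

**Theorem 4.2.** *Let $F$ be maximally cohypomonotone around $\bar q$ and have flat triangles at $\bar q$. For every $\ell>0$ there is an $\ell$-Lipschitz mapping $G:X\rightrightarrows X$, with nonempty compact connected values and $G(\bar x)=\{0\}$, such that $F+G$ is not semiregular at $\bar q$.*

*Proof.* Let $\bar q=0$. Choose $\varepsilon>0$ with $7\varepsilon\le\ell$ and $\sigma\varepsilon\le\frac14$. Write $b_k=b_k^0$, and choose positive $\eta_k\to0$ with $\|b_k^i-b_k\|\le\eta_kr_k$.

Put $\rho_k=cr_k/8$. The triangle $\Delta_k$ contains two circles of radius $\rho_k$ whose centers are $14\rho_k$ apart. One of them, say $\Sigma_k$ with center $o_k$, satisfies $0\notin B_k:=B(o_k,3\rho_k)$. Fix $v_k\in\Sigma_k$, let $\Phi_k$ be given by Lemma 4.1, and put $z_k=b_k+\varepsilon v_k$.

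We first show that, for large $k$,
$$(x,y)\in\Gamma,\quad v\in\Delta_k,\quad\|y+\varepsilon x-b_k-\varepsilon v\|\le\eta_kr_k\quad\Longrightarrow\quad\|x-v\|<\rho_k/4. \tag{4.1}$$
Put $\xi=\|x-v\|$. We have $y-b_k^i=\varepsilon(v-x)+e_i$ with $\|e_i\|\le2\eta_kr_k$. Apply (2.1) to $(x,y)$ and $(a_k^i,b_k^i)$, and average with the barycentric coordinates of $v$. This gives
$$-\varepsilon\xi^2+2\eta_kr_k(\xi+r_k)\ge-\sigma(\varepsilon\xi+2\eta_kr_k)^2\ge-\tfrac\varepsilon2\xi^2-8\sigma\eta_k^2r_k^2.$$
So $\xi/r_k$ is bounded by a quantity tending to zero, and (4.1) follows.

The balls $B_k$ shrink to the origin without containing it, and $z_k\to0$. After passing to a subsequence and relabeling, we may thus assume that:

- the balls $B_k$ are pairwise disjoint;
- $2\varepsilon\rho_j\le\eta_kr_k$ for $j>k$;
- $B(0,k\|z_k\|)$ misses $B_j$ for $j<k$, and $k\|z_k\|\to0$.

Define
$$G(x)=\begin{cases}\varepsilon x+\varepsilon(v_j-\Phi_j(x))&\text{if }x\in B_j,\\\{\varepsilon x\}&\text{if }x\notin\bigcup_jB_j.\end{cases}$$
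The formulas agree on the boundary of each $B_j$. Hence $G$ is $7\varepsilon$-Lipschitz, and $G(0)=\{0\}$.

Suppose that $z_k=y+g$ with $y\in F(x)$, $g\in G(x)$ and $\|x\|\le k\|z_k\|$. For large $k$ we have $(x,y)\in\Gamma$. If $x\in B_k$, then $y+\varepsilon x=b_k+\varepsilon v$ for some $v\in\Phi_k(x)$. If $x\notin B_k$, then $v:=v_k$ lies in $\Phi_k(x)$, and $\|y+\varepsilon x-b_k-\varepsilon v\|\le\eta_kr_k$, because $x$ can only belong to a ball $B_j$ with $j>k$. In both cases (4.1) contradicts $d(x,\Phi_k(x))\ge\rho_k/4$.

Thus, for large $k$, the inclusion $z_k\in F(x)+G(x)$ has no solution with $\|x\|\le k\|z_k\|$. In particular $z_k\ne0$, and $F+G$ is not semiregular. $\square$

### 4.2 The corank criterion

**Proposition 4.3.** *Let $F:\mathbb R^n\rightrightarrows\mathbb R^n$ be maximally cohypomonotone around $\bar q$. Then $F$ has flat triangles at $\bar q$ if and only if $\operatorname{cor}F(\bar q)\ge2$.*

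*Proof.* The shear $(x,y)\mapsto(x+\sigma y,y)$ preserves both properties, so let $F=M$ and $\bar q=0$. The map $Q=I-(I+M)^{-1}$ is firmly nonexpansive, and
$$\operatorname{gph}M=\{(z-Qz,Qz):z\in\mathbb R^n\}.$$
For a Lipschitz function, the tangent cone to the graph is an $n$-dimensional subspace exactly at the points of differentiability [10, Lemma 3.2]. So $\operatorname{cor}F(0)$ is the largest dimension of $\ker B$, where $B$ ranges over all limits of Jacobians $\nabla Q(z_k)$ with $z_k\to0$.

Suppose that such a limit $B$ vanishes on orthonormal vectors $e_1,e_2$. For sufficiently small $t_k>0$, the graph points with parameters $z_k$, $z_k+t_ke_1$, $z_k+t_ke_2$ form flat triangles.

Conversely, suppose that flat triangles exist. Put $z_k=a_k^0+b_k^0$ and
$$Q_k(h)=\big(Q(z_k+r_kh)-Q(z_k)\big)/r_k.$$
Along a subsequence, $Q_k$ converges locally uniformly to a firmly nonexpansive map $Q_\infty$ that vanishes at three noncollinear points. The zero set of $Q_\infty$ is convex. It therefore contains a square of some side $2a$, with sides parallel to orthonormal vectors $e_1,e_2$.

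Assume that $\operatorname{cor}F(0)\le1$. By compactness and firm nonexpansiveness, there is $c_0>0$ such that
$$\sum_{i=1}^2\langle\nabla Q(z)e_i,e_i\rangle\ge\sum_{i=1}^2\|\nabla Q(z)e_i\|^2\ge c_0$$
at all points of differentiability near $0$. Let $R$ be the box obtained by thickening the square by $[-b,b]^{n-2}$ in the orthogonal directions. Averaging this inequality for $Q_k$ over $R$, and integrating along $e_1$ and $e_2$, gives $c_0\le(2/a)\sup_R\|Q_k\|$ for large $k$. In the limit,
$$c_0\le(2/a)\sup_R\|Q_\infty\|\le2b\sqrt n/a.$$
This is false for small $b$. $\square$

The absence of flat triangles controls flat chords of comparable lengths. To compare chords of very different lengths we use subanalyticity, through three standard facts [4]:

- bounded subanalytic sets are definable in the o-minimal structure $\mathbb R_{\rm an}$;
- this structure admits definable choice;
- a positive definable function of one variable is asymptotic to $ct^\alpha$ as $t\downarrow0$, with $c>0$ and $\alpha$ rational.

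**Proposition 4.4.** *Let $F:\mathbb R^n\rightrightarrows\mathbb R^n$ have a graph that is subanalytic near $\bar q$. If $F$ has no flat triangles at $\bar q$, then $F$ is thin around $\bar q$ with some modulus.*

*Proof.* Call a $(1/t)$-flat chord of $\operatorname{gph}F\cap B(\bar q,t)$ a *$t$-chord*. In this proof, $\angle$ denotes the angle between the lines spanned by two vectors.

Let $\omega(t)$ be the supremum of the angles between two $t$-chords at a common point whose lengths differ by a factor at most $50$, with $\sup\emptyset=0$. Since there are no flat triangles, $\omega(t)\to0$ as $t\downarrow0$.

Suppose that $F$ is not thin with any modulus. For every small $t$ there are then a point $q(t)$ and linked $t$-chords $v(t),v'(t)$ at $q(t)$ such that
$$\|v(t)\|\le\|v'(t)\|,\qquad\angle(v(t),v'(t))>\theta_0.$$
These conditions are first-order, so we may choose $q,v,v'$ definable. For each $s\in(0,\theta_0)$, put
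$$\rho_s(t)=\inf\{\|u\|:\ u\text{ is a $t$-chord at }q(t),\ \|u\|\ge\|v(t)\|,\ \angle(u,v(t))\ge s\}.$$
This function is definable and lies between $\|v(t)\|$ and $\|v'(t)\|$. Hence $\rho_s(t)\sim c_st^{\alpha_s}$ with $\alpha_s\in\mathbb Q$.

As $\mathbb Q$ is countable, there are $s<s'$ with $\alpha_s=\alpha_{s'}$. Thus, for a fixed integer $N$ and all small $t$,
$$\rho_s(t)\le\rho_{s'}(t)\le2^N\rho_s(t).$$
Fix such a $t$ and omit it from the notation. We select the following $t$-chords at $q$.

- A chord $u$ with length in $[\rho_s/10,\rho_s]$ and $\angle(u,v)<s$. If $\rho_s\le10\|v\|$, take $u=v$. Otherwise linkedness provides a chord with length in $[\rho_s/10,\rho_s/2]$, and the definition of $\rho_s$ gives the angle bound.
- Chords $u_j$, $0\le j\le N$, with lengths in $[m_j,5m_j]$, where $m_j=\min\{2^j\rho_s,\rho_{s'}\}$. They exist by linkedness.
- A chord $u'$ with length in $[\rho_{s'},2\rho_{s'}]$ and $\angle(u',v)\ge s'$.

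Consecutive members of the list $u,u_0,\dots,u_N,u'$ differ in length by a factor at most $50$. Therefore
$$s'-s\le\angle(u,u')\le(N+2)\,\omega(t),$$
which is impossible for small $t$. $\square$

We can now prove the main result.

**Theorem 4.5.** *Let $F:\mathbb R^n\rightrightarrows\mathbb R^n$ be maximally cohypomonotone around $\bar q$, with a graph that is subanalytic near $\bar q$. The following are equivalent:*

(a) *$F$ is stably semiregular at $\bar q$;*

(b) *$F$ is semiregular at $\bar q$ and $\operatorname{cor}F(\bar q)\le1$;*

(c) *$F$ is semiregular at $\bar q$ and thin around $\bar q$.*

*The implications* (c)$\Rightarrow$(a)$\Rightarrow$(b) *hold without subanalyticity.*

*Proof.* Assume (a). Taking $G=0$ gives semiregularity. Theorem 4.2 excludes flat triangles, and Proposition 4.3 gives (b).

Propositions 4.3 and 4.4 show that (b) implies (c).

Assume (c). By Lemma 2.4, $(\mathrm H_\kappa)$ holds for large $\kappa$. Corollary 3.4 gives (a). $\square$

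### 4.3 Subanalyticity cannot be omitted

In the next example, corrugations at many scales produce closed curves along which $F$ varies arbitrarily slowly, although the corank stays at most one. The lengthening of a curve by successive spirals is Nash's device [12].

**Theorem 4.6.** *There is a monotone, nonexpansive homeomorphism $F$ of $\mathbb R^4$, with $F(0)=0$, that is semiregular at $(0,0)$ and satisfies $\operatorname{cor}F(0,0)\le1$, but is not stably semiregular at $(0,0)$.*

*Proof.* **Step 1: a building block.** Let $\Sigma=\{(2\cos s,2\sin s,0,0):s\in\mathbb R\}$. We claim that there is a constant $\beta$ such that, for every $K>0$, some smooth $V:\mathbb R^4\to\mathbb R^4$ supported in $B(0,3)$ satisfies:

(V1) $\|V\|\le\beta$ and $\langle\nabla V(y)h,h\rangle\ge-\beta\|h\|^2$ for all $y,h$;

(V2) for each $y$, $\|\nabla V(y)h\|\le\beta\|h\|$ for all $h$ in some hyperplane;

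(V3) $\|\nabla V(y)h\|\ge K\|h\|$ whenever $y\in\Sigma$ and $h$ is tangent to $\Sigma$ at $y$.

We first construct smooth $2\pi$-periodic curves $h_j:\mathbb R\to\mathbb R^3$ and integers $\lambda_j$, with $\lambda_{j+1}\ge4\lambda_j$, such that
$$\|h_j\|\le1/\lambda_j,\qquad\|h_j'\|\le2,\qquad\|h_j''\|\le2\lambda_j,\qquad\|h_1'+\dots+h_j'\|^2\ge j/2.$$
Start with $\lambda_1=1$ and $h_1(t)=(\sin t,-\cos t,0)$. Given $h_1,\dots,h_j$, choose smooth periodic orthonormal fields $n_1,n_2$ perpendicular to $h_1'+\dots+h_j'$. They exist because an oriented plane bundle over a circle is trivial. Put
$$h_{j+1}=\lambda^{-1}(n_1\sin\lambda t-n_2\cos\lambda t).$$
Then $h_{j+1}'=n_1\cos\lambda t+n_2\sin\lambda t+O(1/\lambda)$, and a large integer $\lambda=\lambda_{j+1}$ gives all four bounds.

Let $\chi:\mathbb R^3\to[0,1]$ be smooth, equal to $1$ for $\|\eta\|\le\frac12$ and to $0$ for $\|\eta\|\ge1$. Define
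$$\Psi(t,\eta)=a\sum_{j=1}^N\langle h_j(t),\eta\rangle\,\chi(\lambda_j\eta).$$
The first derivatives of $\Psi$ are bounded by a constant times $a\sum_j\lambda_j^{-1}$. Moreover,
$$|\Psi_{tt}|\le2a\sum_{\lambda_j\|\eta\|\le1}\lambda_j\|\eta\|\le3a.$$
The $j$-th term contributes to $\Psi_{\eta\eta}$ only where $\frac12\le\lambda_j\|\eta\|\le1$, and its contribution is at most a constant times $a$. These regions are disjoint. So we can fix $a>0$, independently of $N$, such that
$$\|\nabla\Psi\|\le1,\qquad|\Psi_{tt}|\le\tfrac12,\qquad\|\Psi_{\eta\eta}\|\le1.$$

The substitution $s=t-\Psi_t(t,\eta)$ defines a diffeomorphism $(t,\eta)\mapsto(s,\eta)$ of $(\mathbb R/2\pi\mathbb Z)\times\mathbb R^3$. Put $U(s,\eta)=\nabla\Psi(t,\eta)$. Then
$$dU=(dt-ds,\ \Psi_{t\eta}\,dt+\Psi_{\eta\eta}\,d\eta),\qquad\langle\Psi_{t\eta},d\eta\rangle=(1-\Psi_{tt})\,dt-ds.$$
It follows that
$$\langle dU,(ds,d\eta)\rangle=(1-\Psi_{tt})\,dt^2-ds^2+\langle\Psi_{\eta\eta}d\eta,d\eta\rangle\ge-\|(ds,d\eta)\|^2.$$
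On the hyperplane $dt=0$ we have $\|dU\|\le\|(ds,d\eta)\|$. On $\{\eta=0\}$ we have $s=t$ and $\|\partial_sU\|\ge a\sqrt{N/2}$. Finally, $\|U\|\le1$, and $U=0$ for $\|\eta\|\ge1$.

Let $\psi$ be the inverse of the chart
$$(s,\eta)\mapsto\big((2+\eta_1)\cos s,\ (2+\eta_1)\sin s,\ \eta_2,\ \eta_3\big),\qquad\|\eta\|<\tfrac32.$$
Put $V=\nabla\psi^{T}(U\circ\psi)$, extended by zero. Then $\nabla V-\nabla\psi^{T}(\nabla U\circ\psi)\nabla\psi$ is bounded independently of $N$. This gives (V1) and (V2), and (V3) follows for large $N$.

**Step 2: the mapping.** Fix a unit vector $e$, and put $c_k=4^{-k}e$ and $r_k=8^{-k}$. Let $V_k$ be the block with $K=k+\beta+1$. Define
$$S(y)=(\beta+1)y+\sum_{k\ge4}r_kV_k\big((y-c_k)/r_k\big).$$
The summands have disjoint supports. The map $S$ is continuous, smooth off $0$, and satisfies
$$S(y)=(\beta+1)y+o(\|y\|)\ \text{ as }y\to0,\qquad\|S(y)\|\le\beta_1\|y\|\ \text{ for all }y,$$
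with some constant $\beta_1$. By (V1), $S-I$ is monotone. Hence $F=S^{-1}$ is a monotone nonexpansive homeomorphism, and it is semiregular at $(0,0)$.

By (V2), each tangent space of $\operatorname{gph}F$ contains a three-dimensional subspace of pairs $(u,v)$ with $\|u\|\le(2\beta+1)\|v\|$. This property passes to limits, so $\operatorname{cor}F(0,0)\le1$.

**Step 3: the perturbation.** Let $0<\ell\le1/(2\beta_1)$. Put $\Sigma_k=c_k+r_k\Sigma$ and $\Xi_k=S(\Sigma_k)$. The curve $\Xi_k$ is smooth, closed and embedded. By (V3), $F$ multiplies arc lengths along it by at most $1/k$.

Choose $\delta_k\in(0,r_k)$, less than a quarter of the length of $\Xi_k$, so that the nearest-point projection $\pi_k$ onto $\Xi_k$ is defined and locally $2$-Lipschitz for arc length within distance $2\delta_k$ of $\Xi_k$. Let $A_k(x)$ be $\Xi_k$ with the open arc of center $\pi_k(x)$ and half-length $\delta_k-d(x,\Xi_k)$ removed. Nothing is removed if this number is not positive. Then $x\notin A_k(x)$ for every $x$. Thus $E_k(x):=F(A_k(x))$ is $(3/k)$-Lipschitz, and
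$$F(x)\notin E_k(x)\qquad\text{for all }x. \tag{4.2}$$

We have $E_k(x)=\Sigma_k$ when $\|x-(\beta+1)c_k\|\ge R_k:=(3\beta+3)r_k$. Fix $z_k\in\Sigma_k$. For these $x$, redefine $E_k(x)$ as the closed arc of $\Sigma_k$ with center $z_k$ and half-length
$$\Big(2\pi r_k-\ell\big(\|x-(\beta+1)c_k\|-R_k\big)\Big)_+.$$
Property (4.2) is preserved. Now $E_k(x)=\{z_k\}$ outside the interior of a ball $B_k$ with center $(\beta+1)c_k$ and radius $O(r_k)$.

For $k\ge k_0$, the mappings $E_k$ are $\ell$-Lipschitz, and the balls $B_k$ are disjoint and miss $0$. Put $G=z_k-E_k$ on these balls and $G=\{0\}$ elsewhere. Then $G$ is compact-valued and $\ell$-Lipschitz, and its values have size $o(\|x\|)$ as $x\to0$.

Suppose that $z_k\in F(x)+G(x)$. Then $\|x\|\le\beta_1(\|z_k\|+\ell\|x\|)$, so $\|x\|\le2\beta_1\|z_k\|$. Consequently $F(x)=c_k+o(\|c_k\|)$ and $x=(\beta+1)c_k+o(\|c_k\|)$. For large $k$, the point $x$ therefore lies in no $B_j$ with $j\ne k$, and $G(x)=z_k-E_k(x)$. This contradicts (4.2).

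So the points $z_k\to0$ eventually lie outside the range of $F+G$, and $F+G$ is not semiregular at $(0,0)$. $\square$

### 4.4 Variational inequalities

Stable semiregularity is invariant under linearization. Theorem 4.5 therefore decides it for $f+M$ whenever $f$ is $C^1$, $\nabla f(\bar x)$ is positive semidefinite, and $M$ is maximal monotone with subanalytic graph. This covers the Karush–Kuhn–Tucker systems of convex $C^2$ programs with semidefinite or second-order cone constraints. For polyhedral constraints the criterion is explicit.

**Corollary 4.7.** *Let $C\subset\mathbb R^n$ be a convex polyhedron, let $f$ be $C^1$, and let $0\in f(\bar x)+N_C(\bar x)$. Put $K=T_C(\bar x)\cap f(\bar x)^\perp$ and $A=\nabla f(\bar x)$. Suppose that $\langle Au,u\rangle\ge0$ on $K-K$, and let $F_0=A+N_K$. The following are equivalent:*

(a) *$f+N_C$ is stably semiregular at $(\bar x,0)$;*

(b) *$F_0^{-1}(0)=\{0\}$, and $\dim F_0^{-1}(y)\le1$ for every $y$;*

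(c) *$F_0^{-1}(0)=\{0\}$, and $\dim\{u\in E-E:\ Au\perp E\}\le1$ for every face $E$ of $K$.*

*Proof.* By the reduction lemma [5, Lemma 2E.4], the set $\operatorname{gph}N_C-(\bar x,-f(\bar x))$ coincides with $\operatorname{gph}N_K$ near the origin. So (a) is equivalent to stable semiregularity of $F_0$ at $(0,0)$.

If $\Pi$ is the orthogonal projection onto $K-K$, then $F_0=\Pi A\Pi+N_K$. Hence $F_0$ is maximal monotone. Its graph is a closed cone, so (2.3) holds if and only if $F_0^{-1}(0)=\{0\}$.

This graph is the union, over the faces $E$ of $K$, of the $n$-dimensional polyhedral cones
$$\{(u,Au+v):\ u\in E,\ v\in K^\circ\cap E^\perp\}.$$
The cone indexed by $E$ spans
$$L_E=\{(u,Au+v):\ u\in E-E,\ v\in E^\perp\}.$$
A tangent cone that is an $n$-dimensional subspace lies in the finite union of the $L_E$, so it is one of them. Each $L_E$ is the tangent cone at the relative interior points of its piece, since the graph is an $n$-dimensional Lipschitz manifold. Thus $\mathcal SF_0(0,0)=\{L_E\}_E$, and Theorem 4.5 gives (a)$\Leftrightarrow$(c).

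Finally, the slices of the piece indexed by $E$ at fixed $y$ have dimension at most $\dim\{u:(u,0)\in L_E\}$. Equality holds for slices through relative interior points. Hence (b)$\Leftrightarrow$(c). $\square$

**Example 4.8.** (i) Let
$$F(x)=(x_1+\dots+x_n)\mathbf 1+N_{\mathbb R^n_+}(x),$$
where $\mathbf 1=(1,\dots,1)$. Then $F^{-1}(0)=\{0\}$, and $F^{-1}(t\mathbf 1)$ is a simplex of dimension $n-1$ for $t>0$. At the origin, $F$ is metrically regular only for $n=1$, and it is stably semiregular exactly for $n\le2$.

For every $n$, however, $F$ stays semiregular under small single-valued Lipschitz perturbations $g$ with $g(0)=0$. To see this, apply Brouwer's theorem to $x\mapsto J(x+y-g(x))$, as in the proof of Lemma 2.4. So the threshold is caused by the set-valuedness of the perturbation.

(ii) Let $F=\partial(\frac12\nu^2)$, where $\nu$ is a semialgebraic norm on $\mathbb R^2$. Its graph is a cone on which (2.3) holds. The tangent cone at any nonzero point of the graph contains that point, so $\operatorname{cor}F(0,0)\le1$. Hence $F$ is stably semiregular at the origin. If the unit ball is a polygon, each side contributes a degenerate direction, and these directions span the plane.

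## 5 Conclusions

For subanalytic maximally cohypomonotone mappings in $\mathbb R^n$, semiregularity survives all small Lipschitz-like set-valued perturbations exactly when the corank is at most one. In Hilbert spaces, semiregularity and thinness of a maximally cohypomonotone component can replace the metric regularity assumed in the semiregularity theorems of [2, 19], and a solution is obtained by a convergent iteration.

These results complement the metric theory of [2, 6, 13, 19], which applies between different spaces, needs no monotonicity and has better constants. We have not optimized the factor $400$, and we claim no convergence rate. Without subanalyticity, thinness remains sufficient and the corank bound remains necessary for a semiregular maximally cohypomonotone mapping in $\mathbb R^n$. Theorem 4.6 shows that an exact criterion in that generality must use more than the corank.
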